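\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hh}{\mathsf{h}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{The rate-distortion function of latent inner products\\ under log-concave priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be the Gram matrix of $n$ independent latent vectors in $\R^d$. For isotropic Gaussian or spherical vectors, Mao and Zhang proved that describing $X$ with a small relative error $D$ takes at least $cn\min\{n,d\}\log(1/D)$ nats. We give matching upper and lower bounds for every centered log-concave latent distribution, every covariance and every $D$. The answer is an explicit water-filling formula in the covariance spectrum. If the distribution is Gaussian or $d\le e^n$, the formula is exact after changing $D$ by an absolute constant factor. Otherwise the lower bound loses a factor $\frac{n-1}{n+1}$, and this loss is optimal. In particular, we obtain the sharp constant in the Mao--Zhang bound, uniformly in $n$ and $d$, for both of their models. We also determine when a given rate can explain a nonvanishing fraction of the variance of the inner products. These results yield impossibility theorems for latent space graphs with anisotropic and non-Gaussian latent points.
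\end{abstract}

\section{Introduction}

A latent space model explains a network by attaching a hidden vector $z_i\in\R^d$ to each of its $n$ vertices and letting these vectors govern the edges \cite{HRH02}. The geometry one hopes to learn from the network is the Gram matrix $X=(\langle z_i,z_j\rangle)_{i,j}$. For graphs obtained by thresholding inner products, spectral estimators of $X$ have been analyzed under isotropic priors \cite{LS23,FZ26} and under anisotropic Gaussian priors \cite{MM26}. For smooth kernels, the threshold for weak recovery was found in \cite{MWX26}.

Mao and Zhang \cite{MZ24} gave an obstruction that applies however the edges are generated. A graph of edge density $p$ carries at most $\binom n2h(p)$ nats, where $h$ is the binary entropy function. This must be at least the rate-distortion function of $X$ at the error achieved. Their main theorem bounds that function, for isotropic Gaussian or spherical $z_i$, by
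\begin{equation}\label{eq:MZ}
R_X^L(D)\ge c\,n(n\wedge d)\log\frac1D,\qquad 0<D<c,
\end{equation}
where $c$ is a small absolute constant. They asked for the sharp constant, singling out $d<n=O(d)$ as the hardest regime, and for extensions to other latent distributions. Mao and Muthukumar \cite{MM26} also point out that the isotropic bound leaves open what is possible for a specific covariance matrix.

We replace \eqref{eq:MZ} by a two-sided bound valid for all centered log-concave priors (Theorem~\ref{thm:main}). Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the latent covariance. For the purpose of compression, $X$ behaves like a collection of independent Gaussian variables in which, for each $k\le n$, the variance
\[
n\lambda_k^2+\sum_{j>n}\lambda_j^2\qquad\text{occurs $n-k+1$ times.}
\]
The comparison costs an absolute constant in the distortion, independent of the condition number. It costs nothing in the rate unless $d>e^n$. Consequently, the sharp constant in \eqref{eq:MZ} for the Wishart distribution is $\frac12-\frac{(n\wedge d)-1}{4n}$, and we find the spherical constant as well (Corollary~\ref{cor:sharp}). Theorem~\ref{thm:low} treats distortions close to that of the trivial estimator, where \eqref{eq:MZ} says nothing.

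The proof in \cite{MZ24} builds on the rate-distortion bound of \cite{LWB17} for a random subspace and has three cases according to $d/n$. Our lower bound instead reveals the latent vectors one at a time, a device used by Bubeck and Ganguly \cite{BG18} for an entropic central limit theorem for Wishart matrices. Each new row of $X$ is then a linear image of one latent vector, apart from its diagonal entry. We control its entropy by the slicing theorem of Klartag and Lehec \cite{KL24}. The links of slicing with entropy and with the Shannon lower bound appear in \cite{BM11,MK18}. For the upper bound, we perturb the eigenvectors of a shifted copy of $X$ at different scales and orthogonalize them.

When $n$ and $d$ are fixed, the limit of $R_X^L(D)/\log(1/D)$ as $D\to0$ is given by a dimension count \cite{KD94}. The difficulty is to obtain bounds that are uniform in $n$, $d$, $D$ and the prior. Related compression problems include worst-case sketches of inner products with entrywise error \cite{AK17} and separate quantization of the factors in a matrix product \cite{OP26}.

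\section{Main results}

Throughout, $z_1,\dots,z_n\in\R^d$ are i.i.d.\ and centered, with a positive definite covariance $\Sigma$. Its eigenvalues are $\lambda_1\ge\dots\ge\lambda_d$, and $\lambda_j:=0$ for $j>d$. Put
\[
Z:=[z_1\dots z_n]^\top,\qquad X:=ZZ^\top,\qquad \xi_i:=\Sigma^{-1/2}z_i,\qquad T_k:=\sum_{j>k}\lambda_j^2 .
\]
We write $\xi=(\xi^{(1)},\dots,\xi^{(d)})$ for a generic copy of $\xi_i$, $\hh$ for differential entropy, and $|\cdot|$ for the Euclidean norm. Logarithms are natural and $\log_+:=\max\{\log,0\}$. Since $\E X_{ij}^2=T_0$ for $i\neq j$, we use the loss
\[
L(X,\hat X):=\frac{\|X-\hat X\|_F^2}{n(n+1)T_0},
\]
which is the loss of \cite{MZ24} when $\Sigma=I_d/d$.

\begin{definition}[Rate-distortion function]
For $D>0$, let $R_X^L(D)$ be the infimum of the mutual information $I(X;\hat X)$ over all conditional distributions $P_{\hat X\mid X}$ with $\E L(X,\hat X)\le D$.
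\end{definition}

\begin{definition}[Water-filling function]
For $1\le k\le n$, set
\[
n_k:=n-k+1,\qquad v_k:=n\lambda_k^2+T_n,\qquad w_k:=\frac{v_k}{nT_0},
\]
so that the $w_k$ are nonincreasing and sum to one. For $\theta>0$, set
\[
\Delta(\theta):=\sum_{k=1}^n (w_k\wedge\theta),\qquad \Psi(\theta):=\sum_{k=1}^n\frac{n_k}{2}\log_+\frac{w_k}{\theta}.
\]
For $D\in(0,1)$, let $\Phi(D):=\Psi(\theta)$, where $\theta$ solves $\Delta(\theta)=D$. For $D\ge1$, let $\Phi(D):=0$.
\end{definition}

\begin{theorem}[Rate-distortion function of a Gram matrix]\label{thm:main}
There is an absolute constant $C$ with the following property. If $z_1$ has a log-concave density, then for all $n,d\ge1$ and $D>0$,
\begin{equation}\label{eq:main1}
\frac{n-1}{n+1}\,\Phi(CD)\le R_X^L(D)\le\Phi(D/C).
\end{equation}
If in addition $z_1$ is Gaussian or $d\le e^n$, then
\begin{equation}\label{eq:main2}
\Phi(CD)\le R_X^L(D)\le\Phi(D/C).
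\end{equation}
Log-concavity may be replaced by the assumption that $z_1$ has independent coordinates with $\hh(\xi^{(j)})\ge-\kappa$ and $\E(\xi^{(j)})^4\le\kappa$ for all $j$. In that case $C$ depends only on $\kappa$.
\end{theorem}

For example, if $\lambda_j=j^{-\alpha}$ with $\alpha>1/2$ and $d\ge n\ge2$, then $R_X^L(D)\asymp_\alpha nD^{-1/(2\alpha-1)}$ for $n^{1-2\alpha}\le D\le c_\alpha$. The dependence on $D$ can thus be polynomial.

The factor $\frac{n-1}{n+1}$ in \eqref{eq:main1} cannot be improved. Let $z_1$ be uniform on the ball of radius $\sqrt{d+2}$, so that $\Sigma=I_d$ and $\Var|z_1|^2=4d/(d+4)\le4$. Replace the diagonal of $X$ by its mean, and describe each of the $\binom n2$ other entries with $\frac12\log\frac1D$ nats \cite[Theorem~26.3]{PW24}. For $D<1$ and $d\ge\max\{n,2/D\}$, this gives $R_X^L(D)\le\frac{n-1}{n+1}\Phi(D)$.

If $\Sigma$ is a multiple of the identity, then $w$ is uniform on its first $n\wedge d$ coordinates, and \eqref{eq:main2} gives the first assertion below. The second is proved in Section~\ref{sec:sphere}.

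\begin{corollary}[Sharp constant]\label{cor:sharp}
Let $r:=n\wedge d$ and $N:=nr-\binom r2$. If $z_1\sim\mathcal N(0,I_d/d)$, or if $z_1$ is log-concave with $\Sigma=I_d/d$ and $d\le e^n$, then
\[
R_X^L(D)=\frac N2\log\frac1D+O(nr)\qquad\text{for all }D\in(0,1].
\]
If $z_1$ is uniform on the unit sphere, the same holds with $N-n$ in place of $N$. The implied constants are absolute.
\end{corollary}

For $d/n\to\alpha\in[0,1]$ and $d\to\infty$, the coefficient of $nd\log(1/D)$ tends to $\frac12-\frac\alpha4$ in both models. This confirms the value $1/2$ suggested in \cite{MZ24} for $\alpha=0$ and joins it to their value $1/4$ for $d\ge n$. The corollary contains \eqref{eq:MZ}, since $N\ge nr/2$, and $N-n\ge nr/4$ when $r\ge2$. (On the sphere, $r=1$ must be excluded from \eqref{eq:MZ}, because $X$ then takes finitely many values.)

The lower bounds above vanish once $D\ge1/C$. To study this range for $n\ge2$, we use the off-diagonal loss, under which the estimator $0$ has risk exactly one for every prior:
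\[
L_\circ(X,\hat X):=\frac{\sum_{i\ne j}(X_{ij}-\hat X_{ij})^2}{n(n-1)T_0},\qquad
\mathcal E(R):=1-\inf_{I(X;\hat X)\le R}\E L_\circ(X,\hat X).
\]
Thus $\mathcal E(R)$ is the fraction of the variance that $R$ nats can explain.

\begin{theorem}[Low rates]\label{thm:low}
Let $n\ge2$, $K\in\{1,\dots,n\}$ and $\rho_K:=w_1+\dots+w_K$. For every latent distribution, $\mathcal E(nK)\ge\rho_K/6$. Conversely, with an absolute constant $C$:
\begin{itemize}
\item[(a)] if $\E e^{\langle a,\xi\rangle}\le e^{|a|^2/2}$ for all $a\in\R^d$, then $\mathcal E(nK)\le C\rho_K$;
\item[(b)] if $z_1$ is log-concave, then $\mathcal E(nK)\le C\sqrt{\rho_K\log(e/\rho_K)}$.
\end{itemize}
\end{theorem}

Part (a) covers all centered Gaussian priors, the sphere and the discrete cube. In either case, $\mathcal E(nK)\to0$ if and only if $\rho_K\to0$. We now apply the two theorems to the statistical models of \cite{MZ24}, following their entropy counting argument.

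\begin{corollary}[Latent space graphs]\label{cor:graph}
Let $n\ge2$ and let $z_1$ be log-concave. Let $A$ be a graph with average edge density $p\in(0,1)$, generated from $z_1,\dots,z_n$ in any way. With $K:=\lceil nh(p)\rceil$, every estimator $\hat X=\hat X(A)$ satisfies
\[
\E L(X,\hat X)\ge c\,\frac{\sum_{j>nh(p)}\lambda_j^2}{\sum_j\lambda_j^2},
\qquad
\E L_\circ(X,\hat X)\ge1-C\sqrt{\rho_K\log(e/\rho_K)},
\]
where $c,C>0$ are absolute constants.
\end{corollary}

\begin{proof}
Subadditivity and concavity of entropy give $I(X;\hat X)\le H(A)\le\binom n2h(p)$, so the second bound follows from Theorem~\ref{thm:low}. For the first, it suffices to show that for $0<x<n$,
\begin{equation}\label{eq:tail}
I(X;\hat X)\le2nx\quad\Longrightarrow\quad \E L(X,\hat X)\ge c\,T_{\lfloor x\rfloor}/T_0 .
\end{equation}
Let $k=\lfloor x\rfloor$ and let $C$ be the constant of Theorem~\ref{thm:main}. There is nothing to prove if $\E L(X,\hat X)\ge1/C$. Otherwise take any $\theta>0$ with $\Delta(\theta)\ge C\,\E L(X,\hat X)$. By \eqref{eq:main1},
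\[
\frac{n(k+1)}4\log_+\frac{w_{k+1}}\theta\le\Psi(\theta)\le6nx,
\]
so $\theta\ge e^{-24}w_{k+1}$. Every $w_j$ is at least $T_n/(nT_0)$, and hence
$\Delta(\theta)\ge e^{-24}\sum_j(w_j\wedge w_{k+1})\ge e^{-24}T_k/T_0$. This proves \eqref{eq:tail}.
\end{proof}

\begin{corollary}[One-bit matrix completion]
Let $n\ge2$ and let $z_1$ be log-concave. Let $A\in\{0,1,\ast\}^{n\times n}$ be generated from $X$ in any way, where $\ast$ marks a missing entry and the expected number of observed entries is $n^2p>0$. Then every estimator $\hat X(A)$ satisfies
$\E L(X,\hat X)\ge c\sum_{j>n(h(p)+p)/2}\lambda_j^2/T_0$.
\end{corollary}

\begin{proof}
Here $H(A)\le n^2(h(p)+p\log2)$. Apply \eqref{eq:tail} with $x=n(h(p)+p)/2<n$.
\end{proof}

\paragraph{Open problems.}
\begin{itemize}
\item \emph{Low rates for log-concave priors:} Theorem~\ref{thm:low} leaves a gap between $\rho_K$ and roughly $\sqrt{\rho_K}$. We do not know the worst-case order.
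\item \emph{Discrete priors:} Our upper bound uses only moment estimates, while the lower bound in Theorem~\ref{thm:main} needs a density. Down to what distortion does the formula remain valid on the discrete cube?
\end{itemize}

\section{Proof of Theorem~\ref{thm:main}}

An orthogonal change of coordinates leaves $X$ unchanged, so we assume $\Sigma=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$. Constants $c\in(0,1)$ and $C>1$ may change from line to line. They are absolute, except for the dependence on $\kappa$ in the case of independent coordinates. Let $\Xi_m:=[\xi_1\dots\xi_m]^\top$. We will repeatedly use Chebyshev's sum inequality in the form
\begin{equation}\label{eq:cheb}
\sum_{k=1}^n n_kx_k\ge\frac{n+1}2\sum_{k=1}^nx_k\qquad\text{for }x_1\ge\dots\ge x_n\ge0 .
\end{equation}

\subsection{Entropy estimates}

For a random vector $\eta\in\R^k$, let $\KL(\eta)=\frac k2\log(2\pi)+\frac12\E|\eta|^2-\hh(\eta)$ be its relative entropy with respect to a standard Gaussian vector $g$. The Donsker--Varadhan inequality states that
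\begin{equation}\label{eq:DV}
\E f(\eta)\le\KL(\eta)+\log\E e^{f(g)} .
\end{equation}

\begin{lemma}\label{lem:marg}
If $Q\in\R^{k\times d}$ has orthonormal rows, then
\[
\hh(Q\xi)\ge-Ck\qquad\text{and}\qquad\E\log|Q\xi|^2\ge\log(ck).
\]
\end{lemma}

\begin{proof}
The slicing theorem \cite[Theorem~1.2 and (6)]{KL24} says that every log-concave vector in $\R^k$ with identity covariance has entropy at least $-Ck$. If $\xi$ is log-concave, then $Q\xi$ is such a vector. For independent coordinates, the Zamir--Feder inequality \cite{ZF93} says that $\hh(Q\xi)$ does not increase when the coordinates are replaced by independent Gaussians with the same entropies. This gives $\hh(Q\xi)\ge-\kappa k$.

In both cases $\KL(Q\xi)\le Ck$. By Stirling's formula, $\E|g|^{-k/2}=2^{-k/4}\Gamma(k/4)/\Gamma(k/2)\le(C/k)^{k/4}$. The second claim follows from \eqref{eq:DV} with $f(x)=-\frac k4\log|x|^2$.
\end{proof}

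Given $\Xi_m$, the first $m$ entries in row $m+1$ of $X$ have covariance $S_m:=\Xi_m\Sigma^2\Xi_m^\top$. We bound its spectrum from below by a convexity argument of the kind used for multi-antenna channels \cite{ONBP03}.

\begin{lemma}\label{lem:det}
For all $m\ge1$ and $t>0$,
\[
\E\log\det(I_m+tS_m)\ge\sum_{k=1}^m\log\big(1+ct(m\lambda_k^2+T_m)\big).
\]
\end{lemma}

\begin{proof}
Expansion in principal minors and the Cauchy--Binet formula give
\[
\det(I_m+tS_m)=\sum_{k=0}^m t^k\sum_{|J'|=|J|=k}\det(\Xi_{J',J})^2\prod_{j\in J}\lambda_j^2,
\]
where $\Xi_{J',J}$ is the submatrix of $\Xi_m$ with rows $J'$ and columns $J$. The absolute determinant of this submatrix is the product of the distances from each row to the span of the preceding rows. Applying Lemma~\ref{lem:marg} conditionally to each distance yields $\E\log\det(\Xi_{J',J})^2\ge\log(c^kk!)$. The function $(x_\alpha)\mapsto\log\sum_\alpha e^{x_\alpha}$ is convex, and $\binom mkk!\ge(m/e)^k$. Jensen's inequality therefore gives
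\[
\E\log\det(I_m+tS_m)\ge\log\sum_{k=0}^m(ctm)^k\,\mathsf e_k(\lambda_1^2,\dots,\lambda_d^2),
\]
where $\mathsf e_k$ is the $k$th elementary symmetric polynomial. After padding with zeros, $(\lambda_j^2)_j$ is majorized by $b:=(\lambda_j^2+T_m/m)_{j\le m}$. Since $\mathsf e_k$ is Schur-concave on nonnegative vectors, the last sum is at least $\sum_k(ctm)^k\mathsf e_k(b)=\prod_{j\le m}(1+ctmb_j)$.
\end{proof}

The next lemma accounts for the diagonal of $X$ and is needed only for \eqref{eq:main2}.

\begin{lemma}\label{lem:diag}
Suppose that $\xi$ is Gaussian or $d\le e^n$, and let $q:=\xi^\top\Sigma\xi$. For every $i\le n\wedge d$ and $B\in\R^{(i-1)\times d}$,
\[
\hh(q\mid B\xi)\ge\tfrac12\log v_i-Cn .
\]
\end{lemma}

\begin{proof}
Let $s$ be a real random variable with $\KL(s)<\infty$, and let $b\in\R$. Taking absolute values loses at most $\log2$ of entropy, so a change of variables gives $\hh((s+b)^2)\ge\hh(s)+\E\log|s+b|$. We have $\hh(s)\ge-\KL(s)$. Also $\sup_b\E|g+b|^{-1/2}<\infty$, so \eqref{eq:DV} gives $\E\log|s+b|\ge-2\KL(s)-C$. Hence
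\begin{equation}\label{eq:square}
\hh((s+b)^2)\ge-3\KL(s)-C .
\end{equation}

Suppose first that $\xi$ is Gaussian. By interlacing, the compression of $\Sigma$ to $\ker B$ has positive eigenvalues $\alpha_j\ge\lambda_{j+i-1}$. Given $B\xi$, the variable $q$ equals $\sum_j\alpha_j(g_j+b_j)^2$ plus a constant, with independent standard Gaussians $g_j$. The entropy power inequality and \eqref{eq:square} give
$e^{2\hh(q\mid B\xi)}\ge c\sum_j\alpha_j^2\ge cT_{i-1}\ge cv_i/n$, which suffices.

Now let $d\le e^n$. Choose a unit vector $u\in\ker B$ supported on the first $i$ coordinates. Let $s:=\langle u,\xi\rangle$, and let $y\in u^\perp\cong\R^{d-1}$ be the projection of $\xi$. Then $y$ determines $B\xi$. Given $y$, the variable $q$ is a quadratic in $s$ with leading coefficient $u^\top\Sigma u\ge\lambda_i$. Applying \eqref{eq:square} conditionally and using $\E s^2=1$, we get
\[
\hh(q\mid B\xi)\ge\hh(q\mid y)\ge\log\lambda_i+3\hh(s\mid y)-C .
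\]
Since $v_i\le\max\{n,d\}\lambda_i^2\le e^n\lambda_i^2$, it remains to prove $\hh(s\mid y)\ge-Cn$.

If the coordinates are independent, those after the $i$th play no role. The chain rule and the Gaussian maximum entropy bound then give $\hh(s\mid y)\ge-\kappa i-\frac{i-1}2\log(2\pi e)$.

If $\xi$ has a log-concave density $f$, we use a convexity argument in the style of \cite{CZ94}. A centered log-concave density with identity covariance satisfies $f(x)\ge2^{-d}f(0)$ for $|x|\le1/9$ \cite[Theorem~5.14(a)]{LV07}. By Jensen's inequality, $-\log f(0)\le\hh(\xi)$. Let $s'$ be independent of $\xi$ and uniform on $[-1/9,1/9]$, and put $\zeta:=(1-\epsilon)\xi+\epsilon s'u$. Nonnegativity of relative entropy and convexity of $-\log f$ give
\[
\hh(\zeta)\le-\E\log f(\zeta)\le\hh(\xi)+\epsilon d\log2 .
\]
On the other hand,
\[
\hh(\zeta)=\hh((1-\epsilon)y)+\hh((1-\epsilon)s+\epsilon s'\mid y)\ge\hh(y)+(d-1)\log(1-\epsilon)+\log(2\epsilon/9).
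\]
With $\epsilon=1/(2d)$, we obtain $\hh(s\mid y)=\hh(\xi)-\hh(y)\ge-\log d-C\ge-Cn$.
\end{proof}

\subsection{Lower bound}

We first state a form of the Shannon lower bound for a single row.

\begin{lemma}\label{lem:row}
Let $y=B\xi$ with $B\in\R^{m\times d}$, and let $q=\xi^\top\Sigma\xi$. Suppose that $\omega=0$, or that $\omega>0$ and $\hh(q\mid y)\ge\frac12\log(2\pi e\omega)$. For any random variable $U$, any functions $\hat y,\hat q$ of $U$ and any $t>0$,
\[
2I(\xi;U)+t\,\E|y-\hat y|^2+t\,\E(q-\hat q)^2\ge\log\det(I_m+ctBB^\top)+\log(1+t\omega).
\]
\end{lemma}

\begin{proof}
Let $s_j$ be the positive eigenvalues of $BB^\top$. The coordinates of $y$ along the corresponding eigenvectors are $\sqrt{s_j}\,(Q\xi)_j$, where $Q$ has orthonormal rows. Let $D_j$ be the mean squared error of $\hat y$ in coordinate $j$, and let $D_0:=\E(q-\hat q)^2$. For any set $J$ of these coordinates, Lemma~\ref{lem:marg} and the maximum entropy bound give
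\[
I(y;U)\ge\hh(y_J)-\sum_{j\in J}\tfrac12\log(2\pi eD_j)\ge\sum_{j\in J}\tfrac12\log\frac{cs_j}{D_j}.
\]
Choose $J=\{j:D_j<cs_j\}$. Similarly, $I(q;U\mid y)\ge\frac12\log_+(\omega/D_0)$. By data processing and the chain rule,
\[
2I(\xi;U)\ge\sum_j\log_+\frac{cs_j}{D_j}+\log_+\frac\omega{D_0}.
\]
Finally, $\log_+(s/D)+tD\ge\log(1+ts)$, because $1+ts\le\max\{1,s/D\}(1+tD)$.
\end{proof}

Fix $P_{\hat X\mid X}$, and generate $\hat X$ so that $Z\to X\to\hat X$ is a Markov chain. Then
\begin{equation}\label{eq:chain}
I(X;\hat X)=I(Z;\hat X)=\sum_{i=1}^nI(\xi_i;\hat X\mid\Xi_{i-1}).
\end{equation}
Conditioning on $\Xi_{i-1}$ does not change the law of $\xi_i$. Apply Lemma~\ref{lem:row} under this conditioning, with $B=\Xi_{i-1}\Sigma$ and $U=\hat X$, so that $y=(X_{ij})_{j<i}$ and $q=X_{ii}$. Under the hypothesis of \eqref{eq:main2}, Lemma~\ref{lem:diag} allows $\omega=\beta_nv_i$ with $\beta_n:=e^{-Cn}$; note that $v_i=0$ if $i>d$. Without that hypothesis, set $\beta_n:=0$. Sum over $i$, and use Lemma~\ref{lem:det} together with $m\lambda_k^2+T_m\ge\frac mnv_k$. With $\beta_m:=cm/n$ for $m<n$, we obtain
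\begin{equation}\label{eq:sum}
2I(X;\hat X)+t\,\E\|X-\hat X\|_F^2\ge\sum_{k=1}^n\sum_{m=k}^n\log(1+\beta_mtv_k).
\end{equation}

We claim that, for a constant $\beta>0$, the right-hand side is at least
\begin{equation}\label{eq:equalized}
\gamma\sum_{k=1}^nn_k\log(1+\beta tv_k),
\end{equation}
where $\gamma=1$ if $\beta_n>0$ and $\gamma=\frac{n-1}{n+1}$ if $\beta_n=0$. Both cases use the convexity of $x\mapsto\log(1+e^xtv_k)$.

If $\beta_n=0$, note that for $k<n$ the geometric mean of $m/n$ over $k\le m<n$ is at least $((n-1)!)^{1/(n-1)}/n\ge1/e$. Jensen's inequality gives the lower bound $\sum_k(n_k-1)\log(1+ctv_k/e)$, and \eqref{eq:cheb} turns it into \eqref{eq:equalized}.

If $\beta_n>0$, then all $\beta_m\le1$ and $\sum_{m=1}^n\log(1/\beta_m)\le C_1n$ for a constant $C_1$. Take $\beta:=e^{-2C_1}$ and $x_k:=\beta tv_k/(1+\beta tv_k)$, which is nonincreasing in $k$. The tangent line at $\log\beta$ shows that the right-hand side of \eqref{eq:sum} exceeds \eqref{eq:equalized} by at least
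\[
\sum_kx_k\sum_{m=k}^n\log\frac{\beta_m}\beta\ge C_1\sum_kx_k(2n_k-n)\ge0,
\]
again by \eqref{eq:cheb}. This proves the claim.

The case $\gamma=0$ is trivial, so assume $\gamma\ge1/3$. Given $\theta>0$, choose $t:=e/(\beta nT_0\theta)$, so that $\beta tv_k=ew_k/\theta$. Using $\log(1+ex)\ge\log_+x+(x\wedge1)$ and \eqref{eq:cheb}, we find
\[
I(X;\hat X)+\frac{en}{\beta\theta}\,\E L(X,\hat X)\ge\gamma\Psi(\theta)+\frac{n\Delta(\theta)}{12\theta}.
\]
Thus $\E L(X,\hat X)\le\beta\Delta(\theta)/(12e)$ implies $I(X;\hat X)\ge\gamma\Psi(\theta)$. This proves the lower bounds in \eqref{eq:main1} and \eqref{eq:main2}.

\subsection{Upper bound}

To match the multiplicities $n_k$, we must describe the $k$th eigenvector using only $n-k$ degrees of freedom, without letting the errors of earlier eigenvectors accumulate. The next lemma does this. Its first part is an averaged analogue of perturbation bounds for the QR factorization \cite{Sun91}.

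\begin{lemma}\label{lem:frame}
Let $u_1,\dots,u_K\in\R^n$ be fixed orthonormal vectors with $K\le n-1$, and let $a_1,\dots,a_K\in(0,1]$. Put $b_k:=u_k+\sqrt{a_k/n}\,g_k$ with independent $g_k\sim\mathcal N(0,I_n)$. Let $\hat u_1,\dots,\hat u_K$ be the Gram--Schmidt orthonormalization of $b_1,\dots,b_K$. Then:
\begin{itemize}
\item[(i)] $\E\sum_{k\le\ell}|\hat u_k-u_k|^2\le4\sum_{k\le\ell}a_k$ for every $\ell\le K$;
\item[(ii)] the relative entropy of $(\hat u_1,\dots,\hat u_K)$ with respect to a uniformly random orthonormal $K$-frame is at most $\sum_{k\le K}\frac{n-k}2\log\frac1{a_k}+CnK$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Write $B:=[b_1\dots b_\ell]=\hat UG$, where $\hat U=[\hat u_1\dots\hat u_\ell]$ and $G$ is upper triangular with positive diagonal. Since $G_{kk}\ge1+\log G_{kk}$,
\[
\|B-\hat U\|_F^2=\|G-I_\ell\|_F^2=\|B\|_F^2-2\tr G+\ell\le\|B\|_F^2-\ell-\log\det(B^\top B).
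\]
With all columns but $b_k$ fixed, $\log\det(B^\top B)$ is a constant plus $\log|Pb_k|^2$, where $P$ is an orthogonal projection of rank $n-\ell+1\ge2$. The function $\log|x|$ is subharmonic in dimension at least two, so replacing $b_k$ by $u_k$ does not increase the expectation. Replacing the columns one by one gives $\E\log\det(B^\top B)\ge0$. Hence $\E\|B-\hat U\|_F^2\le\sum_{k\le\ell}a_k$. Since $\E|b_k-u_k|^2=a_k$, part (i) follows.

(ii) Let $m\ge2$, $x\in\R^m$ and $g\sim\mathcal N(0,I_m)$. With respect to the uniform distribution on the sphere, the direction of $x+g$ has density at $\phi$ equal to
\[
\frac{\int_0^\infty s^{m-1}e^{-|s\phi-x|^2/2}\,ds}{\int_0^\infty s^{m-1}e^{-s^2/2}\,ds}
\le\frac{2\,\E(|x|+|g'|)^{m-1}}{\E|g'|^{m-1}}\le2\Big(1+\frac{C|x|}{\sqrt m}\Big)^{m-1},
\]
where $g'\sim\mathcal N(0,1)$. The first inequality uses $|s\phi-x|\ge|s-\langle\phi,x\rangle|$. The second uses Minkowski's inequality and $\|g'\|_{L^{m-1}}\ge c\sqrt m$.

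Given $\hat u_1,\dots,\hat u_{k-1}$, the vector $\hat u_k$ is such a direction in their orthogonal complement, with $m=n-k+1$ and $|x|\le\sqrt{n/a_k}$. Its conditional relative entropy is therefore at most
\[
\log2+\frac{m-1}2\log\frac{Cn}{ma_k}\le\frac{n-k}2\log\frac1{a_k}+Cn .
\]
The chain rule for relative entropy completes the proof.
\end{proof}

Let $\tau:=\sum_{j>n}\lambda_j$, and choose a measurable spectral decomposition
\[
M:=\frac{X-\tau I_n}{\sqrt{n(n+1)T_0}}=\sum_{k=1}^n\mu_ku_ku_k^\top,\qquad|\mu_1|\ge\dots\ge|\mu_n| .
\]
Describing $X$ in the loss $L$ is the same as describing $M$ in squared Frobenius norm.

For $0\le\ell<n$, let $X^{(\ell)}$ be the Gram matrix of the latent vectors with their first $\ell$ coordinates set to zero. We have $\Var X^{(\ell)}_{11}\le CT_\ell$. For independent coordinates this follows from the fourth moment bound. For log-concave $\xi$ it follows from Letwin's theorem \cite{Let26} that $\Var(\xi^\top A\xi)\le C\|A\|_F^2$ for all symmetric $A$.\footnote{We only need $\Var X^{(\ell)}_{11}\le CnT_\ell$. For $d\le e^n$, this already follows from the bound $C\log(ed)$ on the Poincar\'e constant of $\xi$ in \cite{Kla23}.} Hence
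\[
\E\|X^{(\ell)}-\tau I_n\|_F^2=n(n-1)T_\ell+n\Var X^{(\ell)}_{11}+n\Big(\sum_{\ell<j\le n}\lambda_j\Big)^2\le Cn^2T_\ell .
\]
Since $X-X^{(\ell)}$ has rank at most $\ell$, the Eckart--Young theorem gives $\E\sum_{k>\ell}\mu_k^2\le CT_\ell/T_0$.

Fix $\theta>0$ and let $K:=\#\{k:w_k>\theta\}$. Put $a_0:=0$, $a_k:=\theta/w_k$ for $1\le k\le K$, and $a_k:=1$ for $k>K$. This sequence is nondecreasing and $a_kw_k=w_k\wedge\theta$. Summation by parts yields
\begin{equation}\label{eq:weighted}
\E\sum_{k=1}^na_k\mu_k^2\le\frac C{T_0}\sum_{\ell=0}^{n-1}(a_{\ell+1}-a_\ell)T_\ell
=\frac C{T_0}\Big(\sum_{k=1}^na_k\lambda_k^2+a_nT_n\Big)\le2C\Delta(\theta),
\end{equation}
where we used $\lambda_k^2/T_0\le w_k$ and $a_nT_n/T_0\le n(w_n\wedge\theta)\le\Delta(\theta)$.

We now construct $\hat M$. If $K=0$, set $\hat M:=0$. Otherwise let $K':=K\wedge(n-1)$ and, given $M$, generate $\hat u_1,\dots,\hat u_{K'}$ as in Lemma~\ref{lem:frame}. If $K=n$, complete them to an orthonormal basis by a fixed rule. Independently, let $\hat\mu_k$ be $\mu_k$ plus independent centered Gaussian noise of variance $\sigma^2:=\Delta(\theta)/K$. Define
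\[
\hat M:=\sum_{k\le K}\hat\mu_k\hat u_k\hat u_k^\top .
\]

To bound the distortion, put $W:=\sum_{k\le K'}\mu_k^2|u_k-\hat u_k|^2$. Both families of vectors are orthonormal, so
\[
\Big\|\sum_{k\le K'}\mu_k(u_ku_k^\top-\hat u_k\hat u_k^\top)\Big\|_F\le2\sqrt W .
\]
If $K=n$, the remaining term is $\mu_n(u_nu_n^\top-\hat u_n\hat u_n^\top)=-\mu_n\sum_{k<n}(u_ku_k^\top-\hat u_k\hat u_k^\top)$, whose norm is also at most $2\sqrt W$. The weights $\mu_k^2$ are nonincreasing, so Lemma~\ref{lem:frame}(i) and summation by parts give $\E[W\mid M]\le4\sum_{k\le K'}a_k\mu_k^2$. By \eqref{eq:weighted},
\[
\E\|M-\hat M\|_F^2\le3\Big(\E\sum_{k>K}\mu_k^2+16\,\E W+K\sigma^2\Big)\le C\Delta(\theta).
\]

To bound the rate, use the Gaussian channel capacity and $\log(1+x)\le\log(1/a)+ax$ for $a\in(0,1]$. Together with \eqref{eq:weighted}, they give
\[
I(M;\hat\mu)\le\sum_{k\le K}\frac12\log\Big(1+\frac{\E\mu_k^2}{\sigma^2}\Big)\le\sum_{k\le K}\frac12\log\frac1{a_k}+CK .
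\]
Mutual information is at most the average relative entropy to any fixed reference law, so Lemma~\ref{lem:frame}(ii) bounds $I(M;\hat u)$. Since $\hat\mu$ and $\hat u$ are independent given $M$, there is a constant $C_2$ such that
\[
I(M;\hat M)\le I(M;\hat\mu)+I(M;\hat u)\le\sum_{k\le K}\frac{n_k}2\log\frac{w_k}\theta+C_2nK\le\Psi(e^{-4C_2}\theta).
\]
The last step uses $\sum_{k\le K}n_k\ge nK/2$. The final bounds on distortion and rate also hold when $K=0$. With $\theta':=e^{-4C_2}\theta$ we have $\Delta(\theta)\le e^{4C_2}\Delta(\theta')$. Therefore $R_X^L(C\Delta(\theta'))\le\Psi(\theta')$ for every $\theta'>0$, which is the upper bound in Theorem~\ref{thm:main}. \qed

\subsection{Spherical case}\label{sec:sphere}

We finish the proof of Corollary~\ref{cor:sharp}. Now $\Sigma=I_d/d$ and $\xi$ is uniform on the sphere of radius $\sqrt d$. Note that $N-n=\sum_{i=1}^n((i\wedge d)-1)$.

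For the lower bound we may assume $d\ge2$. If $Q$ has $k\le d-1$ orthonormal rows, then $Q\xi$ has density
\[
\frac{\Gamma(d/2)}{(\pi d)^{k/2}\,\Gamma((d-k)/2)}\Big(1-\frac{|x|^2}d\Big)^{(d-k-2)/2},\qquad|x|^2<d .
\]
The prefactor is at most one, since $(\log\Gamma)'(x)\le\log x$. For $k\le d-2$ this gives $\hh(Q\xi)\ge0$. For $k=d-1$ it gives $\hh(Q\xi)\ge\E\log(|g^{(1)}|/|g|)\ge-C-\frac12\log d$, where $g\sim\mathcal N(0,I_d)$. So Lemma~\ref{lem:marg} holds for $k\le d-1$. Its second assertion is trivial for $k=d$, and hence Lemma~\ref{lem:det} holds unchanged.

For row $m+1$, run the proof of Lemma~\ref{lem:row} with $\omega=0$, using only the largest $m':=m\wedge(d-1)$ of the $m\wedge d$ positive eigenvalues of $S_m$. These account for at least a fraction $m'/(m\wedge d)$ of the log-determinant. By \eqref{eq:chain} and Lemma~\ref{lem:det},
\[
2I(X;\hat X)+t\,\E\|X-\hat X\|_F^2\ge\sum_{m=1}^{n-1}m'\log\Big(1+ct\,\frac{\max\{m,d\}}{d^2}\Big).
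\]
Take $t:=d^2/(D\max\{n,d\})$. If $\E L(X,\hat X)\le D$, the second term on the left is at most $(n+1)r$. The right-hand side is at least $\sum_mm'\log\frac{cm}{nD}\ge(N-n)\log\frac1D-Cnr$, as required.

For the upper bound with $d\ge n$, describe each of the $\binom n2=N-n$ off-diagonal entries with $\frac12\log\frac1D$ nats \cite[Theorem~26.3]{PW24}. For $d<n$, choose an orthogonal matrix $O$ such that $F:=ZO$ has $F_{ij}=0$ for $j>i$. Row $i$ of $F$ lies on the unit sphere of $\R^k$ with $k=i\wedge d$. For $\delta\le1$, this sphere has a $\delta$-net of size at most $C^k\delta^{-(k-1)}$. Let $U$ list the nearest net point for each row, and let $\hat F$ be a conditionally independent copy of $F$ given $U$. Then $\hat F$ has the law of $F$ and $\|F-\hat F\|_F^2\le4n\delta^2$, so
\[
\E\|X-\hat F\hat F^\top\|_F^2\le16n\delta^2\,\E\|Z\|_{\mathrm{op}}^2\le Cn^2\delta^2/d .
\]
Here we used $\E\|Z\|_{\mathrm{op}}^2\le Cn/d$ \cite[Theorem~5.39]{Ver10}. The rate is at most $H(U)\le(N-n)\log(1/\delta)+Cnr$. Taking $\delta^2=D/C$ finishes the proof. \qed

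\section{Proof of Theorem~\ref{thm:low}}

We keep $\Sigma$ diagonal. Write $\rho:=\rho_K$ and $\nu:=\sum_{k\le K}\lambda_k^2/T_0$. The definition and monotonicity of $w$ give
\[
\max\{\nu,K/n\}\le\rho\le\nu+K/n .
\]

\subsection{Achievability}

We give two channels, each of rate at most $\frac{nK}2\log2$. In the first, observe the first $K\wedge d$ coordinates of each $\xi_i$ with independent standard Gaussian noise. Let $\hat\xi_i$ be half the observation, padded with zeros, and let $\hat X_{ij}:=\hat\xi_i^\top\Sigma\hat\xi_j$. For $i\ne j$ we have $\E X_{ij}\hat X_{ij}=\E\hat X_{ij}^2=\nu T_0/4$, so the risk is $1-\nu/4$.

In the second, observe each $X_{ij}$ with $i\le K$ and $j>i$ in independent Gaussian noise of variance $T_0$. Estimate it, and $X_{ji}$, by half the observation, and estimate the other entries by zero. This halves the error on at least a fraction $K/n$ of the pairs. Hence $\mathcal E(nK)\ge\max\{\nu/4,K/(2n)\}\ge\rho/6$.

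\subsection{Converse}

Suppose $I(X;\hat X)\le nK$. Let $\Sigma'$ be $\Sigma$ with its first $K\wedge d$ diagonal entries set to zero, and let $B_i:=\Xi_{i-1}\Sigma'$. For $j<i$, the variable $X_{ij}-(B_i\xi_i)_j$ has second moment $\nu T_0$. Conditional expectation is the best estimator, and further conditioning increases its second moment. Therefore
\begin{equation}\label{eq:V}
1-\E L_\circ(X,\hat X)\le2\rho+\frac{8V}{n^2T_0},\qquad V:=\sum_{i=2}^n\E\big|\E[B_i\xi_i\mid\hat X,\Xi_{i-1}]\big|^2 .
\end{equation}

Fix $i$ and condition on $\Xi_{i-1}$. Let $\iota_i$ be the mutual information of $\xi_i$ and $\hat X$ under this conditioning. By \eqref{eq:chain}, $\sum_i\E\iota_i\le nK$. Let $s_1\ge s_2\ge\cdots$ be the positive eigenvalues of $S:=B_iB_i^\top$. As in Lemma~\ref{lem:row}, the corresponding coordinates of $B_i\xi_i$ are $\sqrt{s_j}\,\eta_j$ with $\eta=Q\xi_i$. Put $p_j:=\E(\E[\eta_j\mid\hat X])^2\in[0,1]$, still under the conditioning. Row $i$ then contributes $\E\sum_js_jp_j$ to $V$. Finally, set
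\[
\Lambda:=n\rho T_0/K\ge\max\{n\lambda_{K+1}^2,T_0\}.
\]

\paragraph{Case (a).} Apply the Donsker--Varadhan inequality to linear functions, with the law of $\xi_i$ as reference. This gives $\E|\E[\xi_i\mid\hat X]|^2\le2\iota_i$, so $\sum_jp_j\le2\iota_i$ and
\[
\sum_js_jp_j\le96\Lambda\iota_i+n(s_1-48\Lambda)_+ .
\]
For a fixed unit vector $u$, the vector $\zeta:=\Xi_{i-1}^\top u$ satisfies the same moment generating function bound as $\xi$. With $\alpha:=n/(4\Lambda)$ and an independent standard Gaussian $g$,
\[
\E e^{\alpha|\Sigma'\zeta|^2}=\E e^{\sqrt{2\alpha}\langle\Sigma'g,\zeta\rangle}\le\E e^{\alpha|\Sigma'g|^2}\le e^{2\alpha T_K}\le e^{n/2},
\]
where we used $\alpha\lambda_{K+1}^2\le1/4$. The eigenvalue $s_1$ is at most four times the maximum of $|\Sigma'\zeta|^2$ over $u$ in a $\frac12$-net of size at most $5^n$. Hence $\E e^{ns_1/(16\Lambda)}\le e^{3n}$, and $x_+\le e^x$ yields $\E(s_1-48\Lambda)_+\le16\Lambda/n$. Summing over the rows gives $V\le112\Lambda nK=112n^2\rho T_0$, and \eqref{eq:V} proves (a).

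\paragraph{Case (b).} For a set $J$ of $k$ indices, $\eta_J$ is centered and log-concave with identity covariance. Let $Y_t:=\sqrt t\,\eta_J+g$ with an independent standard Gaussian $g$. Guan's bound \cite{Gua24}, in the form of \cite[Lemma~2.3 and (28)]{KL24}, gives
$\E|\eta_J-\E[\eta_J\mid Y_t]|^2\ge k(1-Ct)$ for all $t>0$.
By the I-MMSE identity \cite{GSV05}, this mean squared error is twice the derivative of $I(\eta_J;Y_t)$ in $t$. Thus
\[
\frac{kt}2-Ckt^2\le I(\eta_J;Y_t)\le\iota_i+I(\eta_J;Y_t\mid\hat X)\le\iota_i+\frac t2\Big(k-\sum_{j\in J}p_j\Big).
\]
Optimizing over $t$ gives $\sum_{j\in J}p_j\le\sqrt{Ck\iota_i}$. So the $k$th largest of the $p_j^2$ is at most $1\wedge(C\iota_i/k)$, and
\[
\sum_{j:\,p_j>\rho}p_j^2\le\int_0^{C\iota_i/\rho^2}\Big(1\wedge\frac{C\iota_i}x\Big)dx\le2C\iota_i\log\frac e\rho .
\]
By Cauchy--Schwarz, $\sum_js_jp_j\le\rho\tr S+C\|S\|_F\sqrt{\iota_i\log(e/\rho)}$.

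We have $\E\tr S\le nT_0$. Centered log-concave variables of unit variance have bounded fourth moments, so treating the diagonal and off-diagonal entries of $S$ separately gives
\[
\E\|S\|_F^2\le CnT_0^2+n^2\lambda_{K+1}^2T_0\le Cn\Lambda T_0 .
\]
Summing over $i$ and applying Cauchy--Schwarz once more,
\[
V\le\rho n^2T_0+C\sqrt{n^2\Lambda T_0\cdot nK\log(e/\rho)}\le Cn^2T_0\sqrt{\rho\log(e/\rho)} .
\]
Together with \eqref{eq:V}, this proves (b). \qed

\end{document}
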